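# A short proof of superlinear convergence for the Newton–Anderson method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Pollock and Schwartz that Newton–Anderson(1) converges superlinearly on nondegenerate problems. The proof consists of the classical estimate for a Newton step, the Cauchy–Schwarz inequality, and one induction. It yields the secant-type bound $\|e_{k+1}\|\le (L/\sigma)\|e_k\|\|e_{k-1}\|$, and it needs the original hypothesis on direction cosines at no more than one step. One example shows that the resulting order $(1+\sqrt5)/2$ is attained. Another shows that the theorem is necessarily local.

*Keywords:* Anderson acceleration, Newton's method, order of convergence

*MSC:* 65B05, 65H10

## 1. Introduction

The aim of this note is to simplify the convergence proof for Newton's method combined with Anderson acceleration [1] of depth one. Pollock and Schwartz [2, Theorem 3] state that, for a nondegenerate problem, this method converges superlinearly if consecutive Newton steps satisfy
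$$
\cos(w_{k+1},w_k)<\bar\alpha<1\quad\text{for all }k. \tag{1}
$$
They first bound the error in terms of the optimization coefficient. They then bound that coefficient by studying it as a rational function of the cosine and of the ratio of step lengths. The outcome is an estimate $\|e_{k+1}\|\le C(\|e_k\|^2+\|e_{k-1}\|^2)$ for the errors. Iterated from small initial errors, it gives R-order $\sqrt2$, although it does not by itself force $\|e_{k+1}\|/\|e_k\|\to0$.

The theorem is described as local in the text that follows it in [2], but its statement names no neighborhood. Section 3 below shows that it is false without one. Theorem 2 gives an explicit neighborhood, and it also covers every run that satisfies (1) and converges to the solution at all. The conclusion of [2, Theorem 3] is therefore obtained in every case in which it is true.

Several other analyses are related. In one dimension the method is the secant method for $f/f'$, and order $(1+\sqrt5)/2$ is obtained in [3]. Residual bounds of order $3/2$ are derived in [4] for the Navier–Stokes equations, and more general superlinear iterations are treated in [5]. For smooth contractions with a small Lipschitz constant, Toth and Kelley [6] prove Q-linear convergence of the Anderson(1) residuals with no assumption on the coefficient. Quartz, Liu and De Sterck [7, Theorem 3] bound the asymptotic residual ratio by $\|g'(x^\ast)\|$ for differentiable maps $g$ with a small enough global Lipschitz constant. They also show [7, Section 4.3] that the coefficient stays bounded for close starts when $\|g'(x^\ast)\|<1$. In view of [6,7], no novelty is claimed for the fact that a condition like (1) can be dropped near the solution.

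The contribution here is the short argument. Cauchy–Schwarz bounds the weight given to each of the two Newton points in terms of the length of the *other* Newton step, and this produces the product $\|e_k\|\|e_{k-1}\|$ at once. No separate lemma on the coefficient is needed. Nor is any Lipschitz bound or derivative for the Newton map. The ingredients are known: the starting point is the same as in [2, Lemma 1], and Cauchy–Schwarz bounds on the weights are used for contractions in [6,8]. The closest argument is [9, Corollary 3.1], where the coefficient of a safeguarded variant is compared with the ratio of consecutive errors.

The iteration is specified next. Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and norm.

**Algorithm 1** (Newton–Anderson(1), undamped). Write $w_{k+1}=-f'(x_k)^{-1}f(x_k)$ for the Newton step at $x_k$. Given $x_0$, let $x_1=x_0+w_1$, and for $k\ge1$ let
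$$
d_k=w_{k+1}-w_k,\qquad \gamma^{k+1}=\frac{(w_{k+1},d_k)}{\|d_k\|^2},
$$
$$
x_{k+1}=(1-\gamma^{k+1})(x_k+w_{k+1})+\gamma^{k+1}(x_{k-1}+w_k). \tag{2}
$$

This is [2, Algorithm 3] with $m=1$ and $\beta=1$. If an iterate equals the solution, the run stops and all later errors are counted as zero.

### 1.1. Convergence theory

The lemma below estimates a single step, and the theorem iterates that estimate. The assumption on $f$ is the one made in [2].

**Assumption 1.** The map $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and there are constants $\sigma,L>0$ with
$$
\|f'(y)x\|\ge\sigma\|x\|,\qquad \|f'(x)-f'(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n .
$$

Let $f(x^\ast)=0$, and set
$$
e_k=x_k-x^\ast,\qquad \varepsilon_k=\|e_k\|,\qquad c=\frac{L}{2\sigma},\qquad \rho=\frac{\sigma}{5L},
$$
so that $c\rho=1/10$.

**Lemma 1** (One-step estimate). *Let Assumption 1 hold. If $\varepsilon_{k-1},\varepsilon_k\le\rho$ and $d_k\neq0$, then*
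$$
\varepsilon_{k+1}\le 1.1\,c\;\frac{\varepsilon_k+\varepsilon_{k-1}}{\|d_k\|}\;\varepsilon_k\varepsilon_{k-1}. \tag{3}
$$

*Proof.* Since $f(x_j)=\int_0^1f'(x^\ast+te_j)e_j\,dt$, each Newton step obeys the classical estimate
$$
\|e_j+w_{j+1}\|=\Big\|f'(x_j)^{-1}\int_0^1\big(f'(x_j)-f'(x^\ast+te_j)\big)e_j\,dt\Big\|\le c\,\varepsilon_j^2 . \tag{4}
$$
In particular,
$$
0.9\,\varepsilon_j\le\|w_{j+1}\|\le1.1\,\varepsilon_j\qquad\text{whenever }\varepsilon_j\le\rho. \tag{5}
$$
The weights in (2) are $-(w_k,d_k)/\|d_k\|^2$ and $(w_{k+1},d_k)/\|d_k\|^2$. Subtracting $x^\ast$ from (2) and applying Cauchy–Schwarz and (4) gives
$$
\varepsilon_{k+1}\le\frac{\|w_k\|}{\|d_k\|}\,c\,\varepsilon_k^2+\frac{\|w_{k+1}\|}{\|d_k\|}\,c\,\varepsilon_{k-1}^2 .
$$
The upper bound in (5) turns this into (3). ∎

It remains to keep $d_k$ from being too small. Two steps of very different lengths cannot nearly cancel, whatever the angle between them. Hence one substantial decrease in the error produces the next.

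**Theorem 2** (Superlinear convergence). *Let Assumption 1 hold, and suppose that either*

*(a) $K=0$ and $\varepsilon_0\le\rho$; or*

*(b) for a single index $K\ge1$ and some $\bar\alpha\in[0,1)$,*
$$
\cos(w_{K+1},w_K)\le\bar\alpha\qquad\text{and}\qquad\varepsilon_{K-1},\,\varepsilon_K\le\rho\sqrt{1-\bar\alpha}.
$$

*Then all further steps of Algorithm 1 are well defined, and*
$$
\varepsilon_{k+1}\le\frac L\sigma\,\varepsilon_k\varepsilon_{k-1}\le\frac15\,\varepsilon_k\qquad\text{for all }k>K. \tag{6}
$$
*Consequently $x_k\to x^\ast$ Q-superlinearly.*

*Proof.* The induction hypothesis is
$$
\varepsilon_{k-1}\le\rho\qquad\text{and}\qquad\varepsilon_k\le\varepsilon_{k-1}/5. \tag{7}
$$
Suppose (7) holds and the run has not stopped. By (5),
$$
\|d_k\|\ge\|w_k\|-\|w_{k+1}\|\ge0.9\,\varepsilon_{k-1}-1.1\,\varepsilon_k\ge0.68\,\varepsilon_{k-1}>0,
$$
so $x_{k+1}$ is defined. Since $\varepsilon_k+\varepsilon_{k-1}\le1.2\,\varepsilon_{k-1}$ and $1.1\cdot1.2/0.68<2$, estimate (3) gives
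$$
\varepsilon_{k+1}\le2c\,\varepsilon_k\varepsilon_{k-1}\le\varepsilon_k/5 .
$$
This is (6), and it gives (7) at the index $k+1$.

The induction starts at $k=K+1$. In case (a), $\varepsilon_1\le c\,\varepsilon_0^2\le\varepsilon_0/10$ by (4). In case (b), let $p=\|w_{K+1}\|$ and $q=\|w_K\|$. Then
$$
\|d_K\|^2\ge p^2+q^2-2\bar\alpha pq\ge(1-\bar\alpha)(p^2+q^2)\ge\tfrac12(1-\bar\alpha)(p+q)^2 .
$$
By (5), $\|d_K\|\ge0.6\sqrt{1-\bar\alpha}\,(\varepsilon_K+\varepsilon_{K-1})$, and (3) gives $\varepsilon_{K+1}\le2c\rho\,\varepsilon_K=\varepsilon_K/5$.

Finally, (6) shows that $\varepsilon_k\to0$, and hence that the factor $(L/\sigma)\varepsilon_{k-1}$ multiplying $\varepsilon_k$ tends to zero. ∎

Case (a) alone proves the local theorem of [2], without using (1). Case (b) covers runs that begin far away. The constant $\bar\alpha$ in (1) may be increased to make it nonnegative, and then any run that satisfies (1) and tends to $x^\ast$ satisfies (b) for large $K$.

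**Remark 1** (Order of convergence). Let $\varphi=(1+\sqrt5)/2$ and $t_k=(L/\sigma)\varepsilon_k$. The proof gives $t_K\le5^{-1}$, $t_{K+1}\le5^{-2}$, and $t_{k+1}\le t_kt_{k-1}$ for $k>K$. Since $\varphi^2=\varphi+1$, induction yields $t_{K+j}\le5^{-\varphi^j}$. The R-order is therefore at least $\varphi$.

**Remark 2** (Other iterations). Assumption 1 enters only through (4). Let $g$ be any map on a real Hilbert space with $\|g(x)-x^\ast\|\le c\|x-x^\ast\|^2$ for $\|x-x^\ast\|\le1/(10c)$. The same proof then applies with $w_{k+1}=g(x_k)-x_k$ and with $2c$ in place of $L/\sigma$.

## 2. A benchmark problem

This section and the next concern the sharpness of Theorem 2, and are not used in its proof.

Let $f(x)=x\exp(x)$ on $[-1/2,1/2]$, continued outside that interval by its tangent lines. Assumption 1 holds, and $x^\ast=0$. On the interval, the Newton step is $w_{k+1}=-x_k/(1+x_k)$. In one dimension, $\gamma^{k+1}=w_{k+1}/d_k$ and (2) reduces to $x_{k+1}=x_k-\gamma^{k+1}(x_k-x_{k-1})$. For $0<x_0\le\rho$, it follows that
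$$
x_1=\frac{x_0^2}{1+x_0},\qquad \gamma^{k+1}=\frac{x_k(1+x_{k-1})}{x_k-x_{k-1}},\qquad x_{k+1}=-x_kx_{k-1}.
$$

### 2.1. Discussion

The positive numbers $-\log|x_k|$ satisfy the Fibonacci recurrence, so $\log|x_{k+1}|/\log|x_k|\to\varphi$. The order in Remark 1 therefore cannot be improved.

The signs of the iterates repeat the pattern $+,+,-$, so $\cos(w_{k+1},w_k)=1$ at every third step. These runs violate (1) infinitely often, however small $x_0$ is, and they are covered by Theorem 2(a).

## 3. Domain of convergence

It is now shown that Assumption 1 and condition (1) do not give convergence from an arbitrary start. Four-cycles of Anderson(1) for scalar contractions appear in [10] and [7]. The example needed here must arise from a Newton map and must also satisfy (1).

**Proposition 3** (A four-cycle). *There are a smooth map $f:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 1, with $f(0)=0$, and a point $x_0$ for which Algorithm 1 satisfies $\cos(w_{k+1},w_k)\le0$ for all $k\ge1$ and does not converge.*

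*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Newton steps $v(p)$ are prescribed at six points $p$:
$$
v(13+9i)=-15-15i,\qquad v(-2-6i)=10+10i,\qquad v(p)=(-2+i)p\ \text{ for }p\in\{\pm4,\pm4i\}.
$$
The unit discs about these points are disjoint and do not contain $0$. Choose $\lambda_p\in\mathbb C$ with $\exp(\lambda_p)=-p/v(p)$, and let $\Lambda=\max_p|\lambda_p|$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $-\infty$, vanishes on $[-1,\infty)$, and satisfies $\Lambda|\chi'|\le1/2$. On the punctured discs define
$$
f(p+z)=p+z\exp\big(\lambda_p\,\chi(\log|z|)\big),\qquad0<|z|<1,
$$
and let $f(x)=x$ elsewhere.

For small $z$, $f(p+z)=p+\exp(\lambda_p)z$. Thus $f$ is smooth, and its Newton step at $p$ is $-\exp(-\lambda_p)p=v(p)$. The derivative $f'$ is smooth and is constant outside a compact set, so it is Lipschitz. On the punctured discs, with $\chi$ and $\chi'$ evaluated at $\log|z|$,
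$$
f'(p+z)h=\exp(\lambda_p\chi)\big(h+\lambda_p\chi'\,z\operatorname{Re}(h/z)\big).
$$
This has modulus at least $\tfrac12\exp(-\Lambda)|h|$. The same bound holds at the centers and outside the discs, so Assumption 1 is satisfied.

From $x_0=13+9i$, Algorithm 1 gives the following values.

| $k$ | $x_k$ | $w_{k+1}$ | $x_k+w_{k+1}$ | $\gamma^{k+1}$ | $\cos(w_{k+1},w_k)$ |
|---|---|---|---|---|---|
| 0 | $13+9i$ | $-15-15i$ | $-2-6i$ | – | – |
| 1 | $-2-6i$ | $10+10i$ | $8+4i$ | $2/5$ | $-1$ |
| 2 | $4$ | $-8+4i$ | $-4+4i$ | $1/3$ | $-1/\sqrt{10}$ |
| 3 | $4i$ | $-4-8i$ | $-4-4i$ | $1/2$ | $0$ |

Suppose $x_{k-1}\in\{\pm4,\pm4i\}$ and $x_k=ix_{k-1}$, as is the case for $k=3$. Then $w_{k+1}=iw_k$, so the cosine is $0$ and $\gamma^{k+1}=1/2$. By (2),
$$
x_{k+1}=\tfrac12(-1+i)(1+i)\,x_{k-1}=-x_{k-1}=ix_k .
$$
The iterates therefore cycle through $4,\,4i,\,-4,\,-4i$. ∎

## 4. Conclusion

Superlinear convergence of Newton–Anderson(1) on nondegenerate problems follows from the one-step estimate (3) and a single induction. The convergence is Q-superlinear, with R-order at least $(1+\sqrt5)/2$, and this order is attained. The condition on direction cosines serves only to start the induction, which the initial Newton step already does when $x_0$ is near the solution. Far from the solution, that condition does not ensure convergence.
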